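# Multi-Armed Bandit with Persistent Reward: A Finite-Time Bound with the Optimal Coefficient for Independent Bins, and the Price of Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multi-Armed Bandit with Persistent Reward, a pull of one of $K$ arms pays $R_i$ times the sum of $T_{\max}$ bins in $[0,1]$, revealed one per time instant. For known deterministic $R_i$ and independent bins, the existing guarantees have leading term $8\sum_i R_i^2T_{\max}\ln n/\Delta_i$, where the $\Delta_i$ are the gaps. Under the same assumptions, for each $\varepsilon\in(0,1]$ we give a policy whose expected regret at every horizon $n\ge3$ is at most

$$(1+3\varepsilon)\sum_i\frac{\Delta_i}{\mathcal K_i}\big(\ln n+O(\ln\ln n)\big)+O\Big(\sum_iR_i+\frac{\ln(2T_{\max})}{\varepsilon}\sum_i\Delta_i+\frac{T_{\max}\Delta_{\max}\ln K}{\varepsilon}\Big).$$

The sums run over suboptimal arms and the hidden constants are universal. The coefficient $\Delta_i/\mathcal K_i$ is the smallest that a consistent policy can achieve. It is at least sixteen times smaller than the previous one. It is also at most $2\sigma_i^2/\Delta_i+2R_i$, where $\sigma_i^2$ is the variance of the reward of a pull.

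The upper bound extends to negatively associated bins and to known independent blocks. It also extends to bins with a known dependence range $q$, at the cost of a factor $q+1$. Finally, we determine the exact asymptotic price that a policy must pay on independent bins in order to guarantee regret $n^{\rho+o(1)}$ under arbitrary dependence.

# Chapter 1. Introduction

Many decisions pay off in instalments. A subscription produces a stream of fees, a playlist is consumed song by song, and a therapy is assessed over many check-ups. An agent who repeats such decisions has to keep acting while the earlier ones are still paying. Agostini (2020) formalized this situation as the Multi-Armed Bandit with Persistent Reward (MAB-PR). Each pull generates a *bucket* of $T_{\max}$ *bins*, and one bin is disclosed at each time instant.

The main result of that thesis, Theorem 4, lowers the regret from order $T_{\max}^2\ln n$ to order $T_{\max}\ln n$. Its proof relies on the bins of a bucket being independent. This raises three questions. What is the right coefficient of $\ln n$? Can it be reached without lower-order terms that cancel the gain when buckets are long? What happens when the bins are dependent?

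We study these questions for known deterministic feedback $R_j$, which is the setting of Theorem 4.

- For independent bins, Theorem 1 gives a finite-time bound with the optimal coefficient of $\ln n$. Apart from that coefficient, the bucket length enters only through $\ln T_{\max}$ and through a waiting cost of order $T_{\max}\Delta_{\max}\ln K$.
- The same theorem covers buckets that can be split into $\chi$ negatively associated groups, at the cost of a factor $\chi$. The agent must know $\chi$, but not the groups. Theorem 2 and Corollary 1 show that the coefficient is optimal under independence and that the factor $\chi$ cannot be lowered in general.
- Theorem 3 gives the exact asymptotic trade-off between regret under independence and regret under arbitrary dependence.

The improvement can be as large as a factor of order $T_{\max}$. Suppose that $R_j=1$, that the bins are independent, and that the best arm pays $\mu^*$ per pull on average. Our coefficient for arm $i$ is then at most $2\mu^*/\Delta_i$, however long the bucket is. The coefficient of Theorem 4 is $8T_{\max}/\Delta_i$, and every policy that is consistent under arbitrary dependence pays at least $T_{\max}-\mu^*$.

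## 1.1 Structure of the Paper

- Chapter 2 recalls the known guarantees, the tools we cite, and the related literature.
- Chapter 3 defines the problem, the dependence classes, and the performance measures.
- Chapter 4 presents the algorithms, their analysis, and the lower bounds.
- Chapter 5 summarizes the results and their limits.

# Chapter 2. Preliminaries

From now on we write $T$ for $T_{\max}$ and $n$ for the time horizon.

## 2.1 Known Guarantees for Persistent Rewards

The policies PR-T-UCB-P and PR-BW-UCB-P of Agostini (2020) have leading term $8R_i^2T^2\ln n/\Delta_i$ for each suboptimal arm. For PR-NT-UCB-P, the proof of Theorem 4 gives the leading term $8R_i^2T\ln n/\Delta_i$ and an additive term of order $R_iT^2$. That proof applies McDiarmid's inequality to the individual bins. It therefore uses their independence, although the statement does not mention it. Corollary 1(iv) shows that some assumption of this kind is necessary.

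Romano et al. (2022) make the assumption explicit as *$\alpha$-smoothness*, which asks for $\alpha$ independent blocks of equal size. Van den Broek et al. (2023) allow blocks with unequal ranges. If block $b$ pays at most $R_iw_b$, both papers obtain the leading term

$$\sum_{i:\Delta_i>0}\frac{8R_i^2\sum_bw_b^2}{\Delta_i}\,\ln n. \tag{2.1}$$

## 2.2 Probabilistic Tools

We use the following published results.

**(P1) Prékopa (1973).** If $\phi(v,\theta)$ is log-concave on $\mathbb R^2$, then $\theta\mapsto\int\phi(v,\theta)\,dv$ is log-concave.

**(P2) Ville (1939).** A nonnegative supermartingale satisfies $\mathbb P(\exists s:W_s\ge z)\le\mathbb E[W_0]/z$ for every $z>0$.

**(P3) Wald's identity and Lorden (1970, Theorem 1).** Let a random walk start at zero and have i.i.d. square-integrable increments $Y$ with $\mathbb EY>0$. The first time it exceeds a level $z\ge0$ has expectation at most $z/\mathbb EY+1+\mathrm{Var}(Y)/(\mathbb EY)^2$.

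**(P4) Joag-Dev and Proschan (1983).** A finite family of random variables is *negatively associated* if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance, whenever that covariance exists. Independent families are negatively associated. For a negatively associated family $(L_b)$ we have $\mathbb E\prod_bg_b(L_b)\le\prod_b\mathbb Eg_b(L_b)$ whenever the $g_b$ are nonnegative and either all nondecreasing or all nonincreasing.

**(P5) Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1).** Let two bandit instances $\nu,\nu'$ differ only in arm $i$, and let $N_i(n)$ count the pulls of that arm. For every event $E$ determined by the first $n$ rounds,

$$\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\ge\tfrac12\exp\big(-\mathbb E_\nu[N_i(n)]\,\mathrm{KL}(\nu_i,\nu_i')\big).$$

## 2.3 Related Works

The general form of the optimal coefficient is due to Burnetas and Katehakis (1996). For scalar bounded rewards it is attained by the policies of Honda and Takemura (2010) and Garivier et al. (2022). Ramdas (2026) characterizes the reward classes in which it is attainable in the limit. Its asymptotic attainability in our model is therefore to be expected. Our contribution is a finite-time bound that remains sharp for long buckets.

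The standard routes do not give such a bound. A policy for general bounded rewards, applied to bucket totals, pays at least $(R_iT-\mu^*)\ln n$ per arm asymptotically, by Corollary 1(iii). This includes variance-adaptive policies such as UCB-V (Audibert et al., 2009). Alternatively, one can build a joint confidence region for all the bins from deviation inequalities for sums of divergences (Magureanu et al., 2014; Kaufmann and Koolen, 2021). Their thresholds grow at least linearly in $T$. For Bernoulli bins with means near $1/2$, this brings back a term of order $R_i^2T^2/\Delta_i$.

Regarding delays, Joulani et al. (2013) obtain an additive cost $T\sum_i\Delta_i$ for UCB policies. Lancewicki et al. (2021) show that a cost linear in $K$ does occur for UCB. They reach order $T\Delta_{\max}\ln K$ by successive elimination, with a suboptimal leading coefficient. We obtain this order together with the optimal coefficient by limiting the number of open buckets of each arm.

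Our confidence bound builds on several earlier ideas.

- It mixes betting supermartingales (Waudby-Smith and Ramdas, 2024). Products of these are used for stratified means by Spertus et al. (2024).
- For $\chi=1$, our statistic is a symmetrized series estimator of an exponential, in the spirit of Bhanot and Kennedy (1985). Its coefficients are the symmetric means that Ming et al. (2026) use for one-sample confidence intervals.
- The peeling step follows Garivier and Cappé (2011), and the envelope of a family of densities is the device of Shtarkov (1987).
- The splitting into groups with Hölder's inequality follows Janson (2004).
- The dual formula in Lemma 2 is the multi-block form of the one in Honda and Takemura (2010).

The step specific to this paper is the choice of a Gamma mixture. With it, all the blocks together lose only one unit of log-evidence and a vanishing fraction of the sample (Lemma 3).

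# Chapter 3. Problem Formulation

## 3.1 The MAB-PR Problem

There are $K\ge2$ arms, and arm $j$ has a known deterministic feedback $R_j>0$. The $r$-th pull of arm $j$ generates a bucket $(Z_{j,r,1},\dots,Z_{j,r,T})\in[0,1]^T$ and earns the *pull reward* $R_j\sum_mZ_{j,r,m}$, whose mean is $\mu_j$. The buckets of arm $j$ are i.i.d. with unknown law $\nu_j$, and different arms are independent.

We work in the myopic configuration: a bucket generated at time $t'$ is *terminated* at time $t$ if $t\ge t'+T$, and *open* otherwise. At the start of time instant $t$, arm $j$ has $B_j(t)$ terminated buckets and $P_j(t)$ open ones. Note that $\sum_jP_j(t)\le T-1$.

**Definition 1 (Shortfall).** *Let $\pi=\{I_1,\dots,I_\alpha\}$ be a partition of $\{1,\dots,T\}$ into blocks, with sizes $w_b=|I_b|$ and $w=\max_bw_b$. The shortfall of block $b$ in the $r$-th bucket of arm $j$ is*

$$L_{j,b,r}=\sum_{m\in I_b}(1-Z_{j,r,m})\in[0,w_b].$$

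*We denote its law by $\nu_{j,b}$ and its mean by $\ell_{j,b}$, and we set $\ell_j=\sum_b\ell_{j,b}$. Thus $\mu_j=R_j(T-\ell_j)$.*

We write $\pi_{\rm bin}$ for the partition into single bins, which has $\alpha=T$ and $w=1$. We write $\pi_{\rm all}$ for the partition with one block.

**Definition 2 (Dependence Classes).** *An instance belongs to $\mathcal I(\pi)$ if, for each arm, the $\alpha$ shortfalls of a bucket are independent. For an integer $\chi\ge1$, it belongs to $\mathcal D(\pi,\chi)$ if, for each arm, these shortfalls can be split into at most $\chi$ groups, each of which is negatively associated.*

Clearly $\mathcal I(\pi)\subseteq\mathcal D(\pi,1)$. The agent knows $\pi$ and $\chi$. The groups are unknown and may change from arm to arm, and the dependence between groups is arbitrary.

**Example 1 (Independent payments).** The class in which Theorem 4 of Agostini (2020) is proved is $\mathcal I(\pi_{\rm bin})$. With $\alpha$ consecutive blocks of equal size, $\mathcal I(\pi)$ expresses $\alpha$-smoothness. Our upper bounds never use that the $w_b$ are integers, so they also cover independent blocks with unequal real ranges. Every instance belongs to $\mathcal I(\pi_{\rm all})$.

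**Example 2 (A single delayed purchase).** A customer buys at most once, at a random time. The bins are binary and sum to at most one, so they are negatively associated (Dubhashi and Ranjan, 1998), and so are their shortfalls. The instance belongs to $\mathcal D(\pi_{\rm bin},1)$.

**Example 3 (A listener with short memory).** Suppose that any two sets of bins more than $q$ positions apart are independent. Grouping positions by their residue modulo $q+1$ shows that the instance belongs to $\mathcal D(\pi_{\rm bin},q+1)$.

### 3.1.1 Performance Measures

Let $\mu^*=\max_j\mu_j$, $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. Sums over $i$ always run over the suboptimal arms.

**Definition 3 (Pseudo-Regret and Consistency).** *The pseudo-regret is $\mathfrak R_n=\sum_i\Delta_iN_i(n)$. For $\rho\in[0,1)$, a policy is $\rho$-consistent on a class if $\mathbb E[\mathfrak R_n]=O(n^{\rho'})$ for every $\rho'>\rho$ and every instance of the class. It is consistent if it is $0$-consistent.*

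Arm $i$ would be the best arm if its expected total shortfall were below

$$x_i=T-\mu^*/R_i=\ell_i-\Delta_i/R_i.$$

**Definition 4 (Divergence of an Arm).** *For a suboptimal arm $i$, let*

$$\mathcal K_i=\mathcal K_i(\pi)=\inf\Big\{\sum_{b=1}^\alpha\mathrm{KL}(\nu_{i,b},Q_b)\;:\;Q_b\text{ is a law on }[0,w_b],\ \sum_b\mathrm{mean}(Q_b)<x_i\Big\}.$$

*If $x_i\le0$, then $\mathcal K_i=\infty$ and we set $1/\mathcal K_i=0$.*

# Chapter 4. Novel Algorithms

## 4.1 Introduction to the Novel Algorithms

Our policies compute a lower confidence bound on the total shortfall of each arm, without requiring the individual blocks to be estimated accurately. Table 4.1 compares the resulting guarantee with the earlier ones.

*Table 4.1: Guarantees for independent bins, $R_j=1$ and fixed $\varepsilon$. Here $\sigma_i^2$ is the variance of the pull reward of arm $i$.*

| Policy | Asymptotic coefficient of $\ln n$ for arm $i$ | Waiting cost |
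|---|---|---|
| PR-T-UCB-P, PR-BW-UCB-P | $8T^2/\Delta_i$ | $O(T\sum_i\Delta_i)$ |
| PR-NT-UCB-P; Romano et al. (2022) | $8T/\Delta_i$ | $O(KT^2)$ |
| PR-GM-UCB-P (this paper) | $\Delta_i/\mathcal K_i\le\min\{T/(2\Delta_i),\ 2\sigma_i^2/\Delta_i+2\}$ | $O(T\Delta_{\max}\ln K)$ |
| Lower bounds | $\Delta_i/\mathcal K_i$ on every instance | $\Omega(T\Delta_{\max})$ on some instances |

## 4.2 PR-GM-UCB-P

PR-GM-UCB-P (Persistent Reward - Gamma Mixture - UCB - Pull Reward) summarizes block $b$ of the first $s$ buckets of arm $j$ by the function

$$\Phi_{j,b,s}(\theta)=\frac1{\Gamma(1+s/\chi)}\int_0^\infty e^{-v}\prod_{r=1}^s(v+\theta L_{j,b,r})^{1/\chi}\,dv,\qquad\theta\ge0. \tag{4.1}$$

For $\chi=1$ this is the polynomial $\sum_{k=0}^sU_k\theta^k/k!$, where $U_k$ is the average of the products of $k$ distinct observations. Since $\mathbb EU_k=\ell_{j,b}^k$, its expectation is at most $e^{\theta\ell_{j,b}}$. There is no constant in front of this exponential, so nothing accumulates when many blocks are multiplied together.

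Given a threshold $f>1$, define

$$\underline\ell_{j,s}(f)=\sup_{\theta>0}\frac{\sum_b\ln\Phi_{j,b,s}(\theta)-f}{\theta}.$$

This quantity is nonincreasing in $f$. It is nonnegative because $\Phi_{j,b,s}\ge1$. The index of arm $j$ is

$$u_j(t)=R_j\Big(T-\max_{1\le s\le B_j(t)}\underline\ell_{j,s}\big(f(t)\big)\Big),\qquad f(t)=\ln t+5\ln(4+\ln t), \tag{4.2}$$

where an empty maximum is zero.

**Algorithm 1** `PR-GM-UCB-P`

```
Require: partition π, number of groups χ, parameter ε > 0
1: for t = 1, 2, ... do
2:     for each arm j do
3:         compute u_j(t) as in (4.2)
4:         declare j available if P_j(t) < ε B_j(t) + T/K
5:     end for
6:     pull an available arm with the largest index
7: end for
```

Some arm is always available, because fewer than $T$ buckets are open.

### PR-GM-UCB-P Theoretical Analysis

**Theorem 1.** *Run PR-GM-UCB-P with parameters $\pi,\chi,\varepsilon$ on an instance of $\mathcal D(\pi,\chi)$. For $n\ge1$ let*

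$$\Lambda=2+\ln\alpha,\qquad H_i=\frac{f(n)+4}{\mathcal K_i},\qquad M_i=\chi\Big(H_i+6\sqrt{\Lambda H_i}+18\Lambda+\frac{3wR_i}{\Delta_i}\Big).$$

*Then*

$$\mathbb E[\mathfrak R_n]\le\sum_i\Delta_i\Big(M_i+\min\Big\{T,\ \varepsilon M_i+\frac TK\Big\}\Big)+T\Delta_{\max}\big(3+\lceil\log_{1+\varepsilon}K\rceil\big). \tag{4.3}$$

*In particular, $\limsup_n\mathbb E[\mathfrak R_n]/\ln n\le\chi\sum_i\Delta_i/\mathcal K_i$ for every $\varepsilon>0$. Moreover, if $\varepsilon\le1$, then for every $n\ge1$*

$$\mathbb E[\mathfrak R_n]\le\chi\sum_i\Big[(1+3\varepsilon)\frac{\Delta_i}{\mathcal K_i}\big(f(n)+4\big)+6wR_i+\frac{54\Lambda\Delta_i}{\varepsilon}\Big]+T\Delta_{\max}\Big(5+\frac{\log_2K}{\varepsilon}\Big). \tag{4.4}$$

The next proposition makes the coefficient explicit. Let $\sigma_i^2=R_i^2\sum_b\mathrm{Var}(L_{i,b,1})$. On $\mathcal I(\pi)$ this is the variance of the pull reward.

**Proposition 1.** *For every suboptimal arm,*

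$$\frac{\Delta_i}{\mathcal K_i}\le\frac{R_i^2\sum_bw_b^2}{2\Delta_i}\qquad\text{and}\qquad\frac{\Delta_i}{\mathcal K_i}\le\frac{2\sigma_i^2}{\Delta_i}+2wR_i\le\frac{2wR_i\mu^*}{\Delta_i}.$$

The first bound is one sixteenth of the coefficient in (2.1). For $\pi_{\rm bin}$, the other two do not involve $T$.

**Proof of Theorem 1.** We begin with four lemmas about a single arm, whose subscript we drop. The notation is as follows:

- $L_b$ is a generic shortfall of block $b$, and $\ell=\sum_b\ell_b$;
- $a_s=1+s/\chi$;
- $G$ is an auxiliary Gamma variable with shape $a_s$ and rate $1$, and $\mathbb E_G$ is the expectation over $G$ with the data held fixed.

Substituting $v=G-y$ in (4.1) gives, for every $y\ge0$,

$$\Phi_{b,s}(\theta)=e^{y}\,\mathbb E_G\Big[\mathbb 1_{\{G>y\}}\prod_{r=1}^s\Big(1+\frac{\theta L_{b,r}-y}{G}\Big)^{1/\chi}\Big]. \tag{4.5}$$

One choice of $y$ will show that the index is optimistic, and another that it is tight.

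**Lemma 1 (Coverage).** *Suppose that the shortfalls split into at most $\chi$ negatively associated groups. For all $t\ge1$ and $f>1$,*

$$\mathbb P\big(\exists s\le t:\underline\ell_s(f)>\ell\big)\le e^{1-f}\Big(2+f\big(f+\ln(2\alpha t)\big)\Big)\Big(1+\tfrac12\sqrt\alpha\ln(1+t)\Big). \tag{4.6}$$

*With $f=f(t)$, the sum of the right-hand side over $t\ge1$ is at most $3\alpha$.*

*Proof.* If $\ell=0$, then $\underline\ell_s(f)=0$ almost surely, so assume $\ell>0$. Let $F_s(\theta)=\sum_b\ln\Phi_{b,s}(\theta)-\theta\ell$. We must bound the probability that $F_s(\lambda a_s)>f$ for some $s\le t$ and some $\lambda>0$.

*Step 1: a fixed $\lambda$.* Let $g_b$ be nonnegative and nondecreasing, with $\mathbb Eg_b(L_b)=1$. Hölder's inequality across the groups and (P4) within each group give $\mathbb E\prod_bg_b(L_b)^{1/\chi}\le1$. Hence, for each $\xi$ in $\Xi=\prod_b(\lambda\ell_b,\infty)$, the process

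$$W_s(\xi)=\prod_{r=1}^s\prod_{b=1}^\alpha\Big(1+\frac{\lambda(L_{b,r}-\ell_b)}{\xi_b}\Big)^{1/\chi}$$

is a nonnegative supermartingale with $W_0=1$.

Let $p_a$ be the joint density of $\alpha$ independent Gamma variables with shape $a$ and rate $a$. Apply (4.5) to each block with $\theta=\lambda a_s$, $y=\theta\ell_b$ and $G=a_s\xi_b$. This yields

$$e^{F_s(\lambda a_s)}=\int_\Xi p_{a_s}(\xi)W_s(\xi)\,d\xi.$$

The mixing density changes with $s$, so we replace it by the envelope $\bar p=\sup_{1\le a\le1+t}p_a$. The envelope satisfies $\bar p\le p_1+\int_1^{1+t}(\partial_ap_a)^+\,da$. Under $p_a$, the score $\partial_a\ln p_a$ has mean zero and variance

$$\alpha\Big((\ln\Gamma)''(a)-\frac1a\Big)=\alpha\Big(\sum_{k\ge0}\frac1{(a+k)^2}-\frac1a\Big)\le\frac{\alpha}{a^2}.$$

Thus $\int(\partial_ap_a)^+\,d\xi\le\sqrt\alpha/(2a)$, and so $\int\bar p\le C_t:=1+\frac12\sqrt\alpha\ln(1+t)$.

The process $\int_\Xi\bar p\,W_s\,d\xi$ is a nonnegative supermartingale that dominates $e^{F_s(\lambda a_s)}$ for $s\le t$. By (P2),

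$$\mathbb P\big(\exists s\le t:F_s(\lambda a_s)\ge f-1\big)\le C_t\,e^{1-f}. \tag{4.7}$$

*Step 2: extreme values of $\lambda$.* By (4.1), $\theta^{-s/\chi}\Phi_{b,s}(\theta)$ is nonincreasing. Hence $F_s$ is nonincreasing for $\theta\ge\alpha s/(\chi\ell)$, and it suffices to consider $\lambda\le\alpha/\ell$.

The AM–GM inequality applied to the product in (4.1) gives $\ln\Phi_{b,s}(\theta)\le\frac\theta s\sum_{r\le s}L_{b,r}$. Put $\lambda_0=e^{-f}/(2t\ell)$. Since $a_s\le2s$, for all $\lambda\le\lambda_0$ and $s\le t$ we have

$$F_s(\lambda a_s)\le2\lambda_0\sum_{r\le t}\sum_bL_{b,r}.$$

The right-hand side has mean $e^{-f}$. By Markov's inequality it exceeds $f$ with probability at most $e^{-f}$.

*Step 3: peeling.* The integrand of (4.1) is log-concave in $(v,\theta)$. By (P1), $F_s$ is concave, and $F_s(0)=0$.

Let $\lambda_k=\lambda_0\,(f/(f-1))^k$. Since $\ln(f/(f-1))\ge1/f$, at most $1+f(f+\ln(2\alpha t))$ of these points lie in $[\lambda_0,\alpha/\ell]$. Suppose that $F_s(\lambda a_s)>f$ for some $\lambda$ in that interval, and let $\lambda_k$ be the largest grid point not above $\lambda$. By concavity,

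$$F_s(\lambda_ka_s)\ge\frac{\lambda_k}{\lambda}F_s(\lambda a_s)>f-1.$$

A union bound over (4.7), together with Step 2, proves (4.6).

*Step 4: summation.* Let $z=4+\ln t$. Then $f(t)\le2z$ and $\ln(2\alpha t)\le z-3+\ln\alpha$. The middle factor of (4.6) is therefore at most $6z^2+2z\ln\alpha\le6\sqrt\alpha\,z^2$. The last factor is at most $\sqrt\alpha\,z/2$, and $e^{-f(t)}=1/(tz^5)$. So the sum is at most

$$3e\alpha\sum_{t\ge1}\frac1{t(4+\ln t)^2}\le3e\alpha\Big(\frac1{16}+\frac14\Big)\le3\alpha.\qquad\square$$

In the next three lemmas we fix $x<\ell$, put $\delta=\ell-x$, and let $\mathcal K$ be the infimum in Definition 4 with $x$ in place of $x_i$.

**Lemma 2 (Dual form).** *Let $x>0$. For $\lambda\ge0$ and $c\in[0,\infty)^\alpha$ define*

$$J(\lambda,c)=\sum_b\big(\mathbb E\ln(c_b+\lambda L_b)+1-c_b\big)-\lambda x.$$

*Then $\mathcal K=\max J\in(0,\infty)$. At a maximizer, the variables $h_b=c_b+\lambda L_b$ have the following properties.*

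*(a) We have $\lambda>0$, $c_b\le1$, $h_b>0$ almost surely, $\sum_b(1-c_b)=\lambda x$, and $\sum_b\mathbb E\ln h_b=\mathcal K$.*

*(b) For each $\eta\in(0,1)$ there are laws $Q_b^\eta$ on $[0,w_b]$ whose means sum to $(1-\eta)x$ and which satisfy $\sum_b\mathrm{KL}(\nu_b,Q_b^\eta)\le\mathcal K+\alpha\ln\frac1{1-\eta}$.*

*(c) We have $\sum_b\mathbb E\ln^2h_b\le2\mathcal K+2w\mathcal K^2/\delta$.*

*Proof.* The function $J$ is upper semicontinuous by Fatou's lemma. It tends to $-\infty$ at infinity because $x>0$, so it has a maximum $J^*$. We have $J(0,c)\le0$ and $J(\lambda,\mathbf 1)=\lambda\delta+O(\lambda^2)$. Hence $J^*>0$, and at a maximizer $\lambda>0$ and $\ln h_b$ is integrable.

The right derivative in $c_b$, computed by monotone convergence, gives $\mathbb E[1/h_b]\le1$. Equality holds if $c_b>0$, since $J$ is then differentiable in $c_b$. In both cases,

$$\lambda\,\mathbb E[L_b/h_b]=1-c_b\,\mathbb E[1/h_b]=1-c_b.$$

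The derivative in $\lambda$ is justified by the bound $L_b/h_b\le1/\lambda$, and it gives $\sum_b\mathbb E[L_b/h_b]=x$. It follows that $c_b\le1$, that $\sum_b(1-c_b)=\lambda x$, and that $J^*=\sum_b\mathbb E\ln h_b$.

For any law $Q_b$, the variational inequality for the divergence and $\ln z\le z-1$ give

$$\mathrm{KL}(\nu_b,Q_b)\ge\mathbb E\ln h_b+1-c_b-\lambda\,\mathrm{mean}(Q_b).$$

Summing over $b$ shows that $\mathcal K\ge J^*$.

Conversely, let $Q_b^\eta$ consist of the measure $(1-\eta)(c_b+\lambda z)^{-1}\nu_b(dz)$ together with an atom at $0$ that carries the remaining mass. The means of these laws sum to $(1-\eta)x$. Moreover $d\nu_b/dQ_b^\eta\le(c_b+\lambda z)/(1-\eta)$, so

$$\sum_b\mathrm{KL}(\nu_b,Q_b^\eta)\le J^*+\alpha\ln\tfrac1{1-\eta}.$$

Letting $\eta\to0$ gives $\mathcal K=J^*$. This proves (a) and (b).

For (c), let $\omega=\ln(1+\lambda w)$, so that $\ln h_b\le\omega$. For every $y\le\omega$,

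$$y^2\le(2+\omega)(y+e^{-y}-1).$$

This follows from $e^{-y}\ge1-y+y^2/2$ when $y\le0$, and from $(2+y)e^{-y}\ge2-y$ when $y\ge0$. Taking $y=\ln h_b$ and using $\mathbb E[1/h_b]\le1$, we get $\sum_b\mathbb E\ln^2h_b\le(2+\omega)\mathcal K$.

It remains to show that $\omega\le2w\mathcal K/\delta$. Let $\zeta=\omega/(2\lambda w)\le1/2$. For $0<h\le1+\lambda w$,

$$h\ln h-h+1\ge\zeta(h-1)^2.$$

For $h\le1$, the left-hand side is at least $(h-1)^2/2$. For $h\ge1$, integrate the chord bound $\ln z\ge2\zeta(z-1)$ from $1$ to $h$. Dividing by $h$ and rearranging gives

$$\ln h\ge\zeta(h-1)+(1-\zeta)(1-1/h).$$

Hence $\mathcal K\ge\zeta\sum_b\mathbb E[h_b-1]=\zeta\lambda\delta=\omega\delta/(2w)$. $\square$

For $x>0$, fix the maximizer of Lemma 2 and define the random walk

$$S_s=\sum_{r=1}^sY_r,\qquad Y_r=\sum_b\ln(c_b+\lambda L_{b,r}).$$

Its drift is $\mathbb EY_r=\mathcal K$. The walk depends on $\alpha+1$ parameters that the agent does not know. The next lemma shows that the index nearly matches it all the same.

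**Lemma 3 (Domination).** *Let $x>0$ and $s\ge8\chi\Lambda$. If*

$$S_s>\chi(f+1)\big(1+4\sqrt{\chi\Lambda/s}\big),$$

*then $\underline\ell_s(f)>x$.*

*Proof.* Write $a=a_s$, and set

$$\eta=\sqrt{2\Lambda/a}\le\tfrac12,\qquad g=(1-\eta)a,\qquad p=\mathbb P(G>g),\qquad\kappa=\mathbb E[g/G\mid G>g].$$

Apply (4.5) with $\theta=\lambda g$ and $y=y_b:=(1-c_b)g\le g$, and keep only the event $\{G>g\}$. On this event, weighted AM–GM gives

$$1+\frac{\theta L_{b,r}-y_b}G=1+\frac gG(c_b+\lambda L_{b,r}-1)\ge(c_b+\lambda L_{b,r})^{g/G}.$$

By Jensen's inequality conditionally on $\{G>g\}$,

$$\ln\Phi_{b,s}(\theta)\ge y_b+\ln p+\frac\kappa\chi\sum_{r\le s}\ln(c_b+\lambda L_{b,r}).$$

Lemma 2(a) gives $\sum_by_b=\theta x$. Therefore

$$\sum_b\ln\Phi_{b,s}(\theta)-\theta x\ge\frac\kappa\chi S_s+\alpha\ln p. \tag{4.8}$$

The Chernoff bound for the Gamma law gives

$$1-p\le e^{a(\eta+\ln(1-\eta))}\le e^{-a\eta^2/2}=e^{-2}/\alpha.$$

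Thus $p^\alpha\ge1-e^{-2}$, and in particular $\alpha\ln p\ge-1$. Next, by Cauchy–Schwarz and $\Lambda\ge2$,

$$\mathbb E[G\mid G>g]-a=\frac{\mathbb E[(a-G)\mathbb 1_{\{G\le g\}}]}p\le\frac{\sqrt{a(1-p)}}p\le\frac{\sqrt a}2\le\frac{\eta a}4.$$

Jensen's inequality now gives

$$\frac1\kappa\le\frac{1+\eta/4}{1-\eta}\le1+\frac52\eta\le1+4\sqrt{\chi\Lambda/s}.$$

Under the hypothesis, the right-hand side of (4.8) therefore exceeds $f$. $\square$

**Lemma 4 (Number of buckets needed).** *Let $\tau=\min\{s\ge1:\underline\ell_s(f)>x\}$.*

*(a) If the shortfalls split into at most $\chi$ negatively associated groups, then, with $H=(f+4)/\mathcal K$,*

$$\mathbb E\tau\le\chi\big(H+6\sqrt{\Lambda H}+18\Lambda+3w/\delta\big).$$

*(b) For any fixed law of the bucket, with arbitrary dependence, $\mathbb E(\tau-\chi f/\mathcal K)^+=O(\sqrt f)$ as $f\to\infty$.*

*Proof.* If $x<0$, then $\tau=1$.

If $x=0$, a single positive shortfall makes $\sum_b\ln\Phi_{b,s}(\theta)$ unbounded in $\theta$. So $\tau$ is at most the index of the first bucket with a positive shortfall. This index has finite mean, which proves (b). For (a), some group has total mean at least $\ell/\chi$, and $\mathbb P(L_b=0)\le1-\ell_b/w$. By (P4), the whole group vanishes with probability at most $e^{-\ell/(\chi w)}$. Since $\delta=\ell$, we get $\mathbb E\tau\le1+\chi w/\delta$.

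Now let $x>0$. Put $H'=(f+1)/\mathcal K$ and $D=\mathrm{Var}(Y_1)/\mathcal K^2$, which is finite by Lemma 2(c). For an integer $s_0\ge8\chi\Lambda$, let

$$A=\chi(f+1)\big(1+4\sqrt{\chi\Lambda/s_0}\big),\qquad V=(A-S_{s_0})/\mathcal K.$$

By Lemma 3, $\tau\le\min\{s\ge s_0:S_s>A\}$. Applying (P3) to the walk restarted at $s_0$ gives

$$\mathbb E(\tau-s_0)^+\le\mathbb EV^++1+D,\qquad\text{with}\quad\mathbb EV=\frac A{\mathcal K}-s_0,\quad\mathrm{Var}(V)=s_0D. \tag{4.9}$$

For (b), take $s_0=\lceil\chi(H'+8\Lambda)\rceil=\chi f/\mathcal K+O(1)$. Then $\mathbb EV\le4\chi\sqrt{\Lambda H'}$ and $\mathrm{Var}(V)=O(f)$, so $\mathbb EV^+=O(\sqrt f)$.

For (a), take $s_0=\lceil\chi(H'/2+8\Lambda)\rceil$. Then $A/\mathcal K\le\chi H'+6\chi\sqrt{\Lambda H'}$, and hence

$$\mathbb EV\le v_0:=s_0+6\chi\sqrt{\Lambda H'}.$$

For every real $z$ we have $(v_0+z)^+\le v_0+z+z^2/(4v_0)$. Taking $z=V-\mathbb EV$ gives $\mathbb EV^+\le v_0+D/4$.

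Cauchy–Schwarz across the groups, negative association within each group, and Lemma 2(c) give

$$D\le\frac{\chi}{\mathcal K^2}\sum_b\mathbb E\ln^2h_b\le\chi\Big(\frac2{\mathcal K}+\frac{2w}\delta\Big).$$

Substituting in (4.9),

$$\mathbb E\tau\le2s_0+6\chi\sqrt{\Lambda H'}+1+\frac54D\le\chi\Big(H'+\frac{5}{2\mathcal K}+6\sqrt{\Lambda H'}+16\Lambda+3+\frac{5w}{2\delta}\Big).$$

This implies (a), because $\Lambda\ge2$. $\square$

*End of the proof of Theorem 1.* Fix an optimal arm $*$. Call a time instant *blocked* if $*$ is unavailable, *pessimistic* if $u_*(t)<\mu^*$, and *regular* if it is neither.

*Pessimistic instants.* By Lemma 1, their expected number is at most $3\alpha\le3T$.

*Blocked instants.* Let $t_1$ be the first blocked instant, and let $t_{k+1}$ be the first blocked instant not earlier than $t_k+T$. Put $q_k=\varepsilon B_*(t_k)+T/K$, so that $q_k\le P_*(t_k)<T$. Every bucket that is open at $t_k$ is terminated at $t_{k+1}$. Therefore

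$$q_{k+1}\ge q_k+\varepsilon P_*(t_k)\ge(1+\varepsilon)q_k.$$

Since $q_1\ge T/K$, the instant $t_k$ can exist only if $(1+\varepsilon)^{k-1}<K$. Every blocked instant lies in some interval $[t_k,t_k+T)$. So there are at most $T\lceil\log_{1+\varepsilon}K\rceil$ of them.

*Regular instants.* Let $\tau_i$ be the variable of Lemma 4 for the sequence of buckets of arm $i$, with $x=x_i$ and $f=f(n)$. Here $\delta=\Delta_i/R_i$, so $\mathbb E\tau_i\le M_i$.

Suppose that arm $i$ is pulled at a regular instant $t\le n$. Then $u_i(t)\ge u_*(t)\ge\mu^*$. Hence $\underline\ell_{i,s}(f(n))\le\underline\ell_{i,s}(f(t))\le x_i$ for all $1\le s\le B_i(t)$, which means that $B_i(t)\le\tau_i-1$. Arm $i$ is available at $t$, so the number of its pulls up to and including $t$ is

$$B_i(t)+P_i(t)+1\le\tau_i+\min\{T,\ \varepsilon\tau_i+T/K\}.$$

Applied to the last such $t$, this bounds the number of pulls of arm $i$ at regular instants. The bound is concave and increasing in $\tau_i$, so its expectation is at most its value at $M_i$.

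Each blocked or pessimistic instant costs at most $\Delta_{\max}$, and (4.3) follows. The asymptotic claim follows by choosing the first term of the minimum. For (4.4), choose the second term and use the following inequalities, valid for $\varepsilon\le1$:

$$6\sqrt{\Lambda H_i}\le\varepsilon H_i+\frac{9\Lambda}\varepsilon,\qquad(1+\varepsilon)^2\le1+3\varepsilon,\qquad\ln(1+\varepsilon)\ge\varepsilon\ln2,\qquad\sum_i\frac{\Delta_i}K\le\Delta_{\max}.\qquad\blacksquare$$

**Proof of Proposition 1.** We may assume $x_i>0$, and we drop the subscript $i$, so that $\delta=\Delta/R$. By Pinsker's inequality,

$$\mathrm{KL}(\nu_b,Q_b)\ge2\big(\ell_b-\mathrm{mean}(Q_b)\big)^2/w_b^2.$$

Cauchy–Schwarz then gives $\mathcal K\ge2\delta^2/\sum_bw_b^2$, which is the first claim.

For the second claim, take any $v>\sum_b\mathrm{Var}(L_b)$, and set $\lambda=\delta/(v+w\delta)$ and $c_b=1-\lambda\ell_b$. For $y\ge-\lambda w$ we have $\ln(1+y)\ge y-y^2/(2(1-\lambda w))$. By Lemma 2,

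$$\mathcal K\ge J(\lambda,c)\ge\lambda\delta-\frac{\lambda^2v}{2(1-\lambda w)}=\frac{\delta^2}{2(v+w\delta)}.$$

Now let $v$ decrease to $\sigma^2/R^2$. Finally, $\mathrm{Var}(L_b)\le w\,\mathbb E[w_b-L_b]$, so $\sigma^2\le wR\mu$. This gives the last inequality. $\blacksquare$

## 4.3 Lower Bounds

The following theorem is the change-of-measure argument of Burnetas and Katehakis (1996), applied to the alternatives of Lemma 2. It holds even for an agent who sees each bucket in full immediately after the pull.

**Theorem 2.** *Let $\nu\in\mathcal I(\pi)$, let $i$ be a suboptimal arm with $x_i>0$, and let $\eta\in(0,1)$. There is an instance $\nu'\in\mathcal I(\pi)$ such that, for every policy and every $n$,*

$$\mathbb E_\nu[N_i(n)]\ge\frac1{\mathcal K_i+\alpha\ln\frac1{1-\eta}}\,\ln\frac{n\min\{\Delta_i,\eta R_ix_i\}}{4\big(\mathbb E_\nu[\mathfrak R_n]+\mathbb E_{\nu'}[\mathfrak R_n]\big)}.$$

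*Consequently, a policy that is $\rho$-consistent on $\mathcal I(\pi)$ satisfies $\liminf_n\mathbb E_\nu[N_i(n)]/\ln n\ge(1-\rho)/\mathcal K_i$ for every suboptimal arm.*

**Proof of Theorem 2.** We change only arm $i$. Draw its shortfalls independently from the laws $Q_b^\eta$ of Lemma 2(b). Then draw the bucket from its conditional law under $\nu_i$ given the shortfalls. We use a version of this conditional law that always produces the prescribed shortfalls: on the exceptional null set, it spreads each shortfall evenly over its block.

By the chain rule, $\mathrm{KL}(\nu_i,\nu_i')\le\mathcal K_i+\alpha\ln\frac1{1-\eta}$. The new mean of arm $i$ is $\mu^*+\eta R_ix_i$. With $E=\{N_i(n)>n/2\}$,

$$\mathbb E_\nu[\mathfrak R_n]+\mathbb E_{\nu'}[\mathfrak R_n]\ge\frac n2\min\{\Delta_i,\eta R_ix_i\}\big(\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\big).$$

The inequality now follows from (P5). For the consequence, divide by $\ln n$, let $n\to\infty$, and then let $\eta\to0$. The case $x_i\le0$ is trivial. $\blacksquare$

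**Corollary 1.**

*(i) On every instance of $\mathcal I(\pi)$, PR-GM-UCB-P with $\chi=1$ satisfies $\lim_n\mathbb E[\mathfrak R_n]/\ln n=\sum_i\Delta_i/\mathcal K_i$. No policy consistent on $\mathcal I(\pi)$ has a smaller limit inferior.*

*(ii) Let $\chi$ divide $T$, and let every bucket consist of independent runs of $\chi$ equal bins. On such an instance, every policy consistent on $\mathcal D(\pi_{\rm bin},\chi)$ has $\liminf_n\mathbb E[\mathfrak R_n]/\ln n\ge\chi\sum_i\Delta_i/\mathcal K_i(\pi_{\rm bin})$.*

*(iii) A policy consistent on all instances satisfies $\liminf_n\mathbb E[\mathfrak R_n]/\ln n\ge\sum_i(R_iT-\mu^*)^+$ on every instance.*

*(iv) Let $K=2$, $R_1=R_2=1$ and $0<\Delta\le T/2$. There is an instance with gap $\Delta$ on which every policy consistent on all instances has $\liminf_n\mathbb E[\mathfrak R_n]/\ln n\ge T^2/(4\Delta)$. Hence, for $T>32$, no policy achieves the leading term $8T\ln n/\Delta$ under arbitrary dependence.*

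*(v) Let $R_j=1$, $0<\Delta\le T/2$ and $n\ge T/2$. Every policy in the MAB-PR problem has $\mathbb E[\mathfrak R_n]\ge\lfloor T/2\rfloor\Delta/2$ on some instance with deterministic bins and $\Delta_{\max}=\Delta$.*

**Proof of Corollary 1.** Part (i) combines Theorems 1 and 2.

For (ii), apply Theorem 2 to the partition $\pi'$ into runs, spreading each shortfall evenly over its run. The alternative $\nu'$ again consists of independent runs of equal bins. So $\nu$ and $\nu'$ both lie in $\mathcal D(\pi_{\rm bin},\chi)$, where each group takes one bin from every run. Now take laws that are feasible for $\mathcal K_i(\pi_{\rm bin})$, average the $\chi$ laws within each run, and rescale the variable by $\chi$. The result is feasible for $\mathcal K_i(\pi')$. Convexity of the divergence gives $\mathcal K_i(\pi')\le\mathcal K_i(\pi_{\rm bin})/\chi$.

For (iii), apply Theorem 2 to $\pi_{\rm all}$. If $x_i>0$, mix the law of the total shortfall with an atom at $0$, giving the original law a weight just below $x_i/\ell_i$. This shows that $\mathcal K_i(\pi_{\rm all})\le\ln(\ell_i/x_i)\le\Delta_i/(R_ix_i)$, and $R_ix_i=R_iT-\mu^*$.

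For (iv), let all the bins of a bucket equal one Bernoulli variable, with parameter $1/2$ for arm 1 and $1/2-\Delta/T$ for arm 2. Then $\mathcal K_2(\pi_{\rm all})$ is at most the divergence between these two Bernoulli laws, which is at most $4\Delta^2/T^2$. A policy achieving the stated leading term on all instances would be consistent, so it would contradict this bound when $T>32$.

For (v), let all the bins be zero except the last $\lceil T/2\rceil$ bins of one arm, which sum to $\Delta$. The first $\lfloor T/2\rfloor$ decisions do not depend on which arm this is. Choose an arm that receives at most half of them in expectation. $\blacksquare$

## 4.4 PR-RGM-UCB-P

An agent may expect the blocks to be independent and still want a guarantee if they are not. PR-RGM-UCB-P, the robust version of our policy, takes a further parameter $\rho\in[0,1)$. It runs Algorithm 1 with the larger of two indices:

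- the index (4.2) for the partition $\pi$, with $\chi=1$;
- the index (4.2) for $\pi_{\rm all}$, with $\chi=1$ and threshold $f(t)-\rho\ln t$.

### PR-RGM-UCB-P Theoretical Analysis

**Theorem 3.** *PR-RGM-UCB-P has $\mathbb E[\mathfrak R_n]=O(n^\rho+\ln n)$ on every fixed instance, whatever the dependence among the bins. On every instance of $\mathcal I(\pi)$,*

$$\lim_{n\to\infty}\frac{\mathbb E[\mathfrak R_n]}{\ln n}=\sum_i\Delta_i\max\Big\{\frac1{\mathcal K_i(\pi)},\ \frac{1-\rho}{\mathcal K_i(\pi_{\rm all})}\Big\}.$$

*No policy that is consistent on $\mathcal I(\pi)$ and $\rho$-consistent on all instances has a smaller limit inferior on any instance of $\mathcal I(\pi)$.*

**Proof of Theorem 3.** For the lower bound, apply Theorem 2 to each arm twice: once to $\pi$ with exponent $0$, and once to $\pi_{\rm all}$ with exponent $\rho$.

For the upper bound, we repeat the end of the proof of Theorem 1. The count of blocked instants is unchanged. Let $\tau_i$ and $\tau_i'$ be the variables of Lemma 4 for the two indices, with thresholds $f(n)$ and $f(n)-\rho\ln n$. Both thresholds increase with time, so arm $i$ is pulled at most $\max\{\tau_i,\tau_i'\}+T$ times at regular instants. By Lemma 4(b), on every instance,

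$$\mathbb E\max\{\tau_i,\tau_i'\}\le\max\Big\{\frac{f(n)}{\mathcal K_i(\pi)},\ \frac{f(n)-\rho\ln n}{\mathcal K_i(\pi_{\rm all})}\Big\}+O(\sqrt{\ln n}).$$

An instant is pessimistic only if both indices of the optimal arm are below $\mu^*$. On $\mathcal I(\pi)$, Lemma 1 applied to the first index bounds the expected number of such instants by $3\alpha$.

On an arbitrary instance, Lemma 1 applies to the second index, which has a single block. Lowering the threshold by $\rho\ln t$ multiplies the right-hand side of (4.6) by at most $t^\rho$. So the expected number of pessimistic instants up to $n$ is at most $3n^\rho$.

These estimates give both upper bounds. They also show that the policy satisfies the hypotheses of the lower bound, so the limit exists. $\blacksquare$

# Chapter 5. Conclusions

We revisited the $O(T_{\max}\ln n)$ guarantee for the MAB-PR problem with known deterministic feedback. For independent bins, and for known independent blocks, we replaced its coefficient by the optimal one in a bound that holds at every horizon with explicit constants. The waiting cost grows logarithmically with the number of arms. The upper bound also holds under negative association and, with a factor that is sharp in general, under dependence of known finite range. When the dependence is unknown, Theorem 3 gives the exact asymptotic cost of protection against it.

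Our policies read only terminated buckets, while Theorem 2 allows whole buckets to be seen at once. On $\mathcal I(\pi)$, therefore, the gain in the coefficient of $\ln n$ comes from observing the blocks separately and knowing that they are independent. Observing them early does not change that coefficient, although it may reduce the waiting cost.

Some questions remain open. We have not shown that the factor $\ln K$ or the terms in $\ln\alpha$ are necessary. For dependent blocks we proved that the coefficient is optimal only on the instances of Corollary 1(ii). The normalized pull reward and random feedback are outside our analysis, and we have not evaluated the policies experimentally.
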